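# When do survival data first look mature? The first time a Kaplan–Meier curve reaches its median in a trial with staggered entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to avoid an immature interim analysis is to wait until the Kaplan–Meier curve has reached its median, or some other pre-specified level. We derive the asymptotic distribution of the moment this first happens, and of the median that is then reported. Under close monitoring the reported median is inconsistent. The true survival probability at this median has an explicit limit law that depends on neither the survival distribution nor the accrual pattern, and it exceeds 72% in half of all trials. We then consider three safeguards: a minimum number at risk, a margin before the end of follow-up, and a waiting time between looks. They combine into one number of patients, $\kappa_n$. For a trial with $n$ patients and $\kappa_n=O(\sqrt n)$, the reported median is consistent if and only if $\kappa_n\to\infty$. It has a centred normal limit on the scale $\sqrt{\log n/n}$ if and only if $\kappa_n$ is of larger order than $\sqrt{n/\log n}$. At and below this threshold, with $\kappa_n\to\infty$, the limit law is obtained in closed form.

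## 1 Introduction

Consider a trial in which patients enter one by one and are followed for a time-to-event outcome. An interim analysis that is timed by the number of events may come while the survival curves are still close to 1. Jonker and Teerenstra (2023) therefore argued that maturity should be one of the criteria for its timing. They showed how to predict, at the design stage, the height of the Kaplan–Meier curve a fixed distance $\delta>0$ before the end of follow-up.

Such a prediction needs a guess of the survival curve. It is tempting to do without the guess, and to watch the curve until it is low enough, for instance until "the median has been reached". An example shows the danger. Take the first two patients enrolled, and let $t$ be the smaller of their survival times. At the moment the second patient could have completed follow-up $t$, exactly two patients are at risk at $t$, and one of them has an event there. The curve is halved, so its median has been reached, however large the trial is. Soon afterwards later patients join this risk set, and the drop shrinks.

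This example leads to the question of the paper: "When does the curve first reach a given level, and how much protection is needed before that moment can be trusted?" A limit theorem for a single data cut-off cannot answer it. The drops are so short-lived that a pre-specified cut-off rarely meets one, whereas a monitoring rule stops at the first one that is deep enough.

The literature we know addresses neighbouring questions. Confidence intervals for the median are available for one analysis (Brookmeyer and Crowley, 1982) and for a fixed number of analyses (Jennison and Turnbull, 1985). Asymptotic theory in calendar time was developed for Cox and rank statistics by Sellke and Siegmund (1983) and Gu and Lai (1991). The right end of the data has been studied for a fixed censoring distribution (Gill, 1983; Maller and Resnick, 2020). Pocock et al. (2002) advise curtailing the plot when few patients remain, and Betensky (2015) bounds how much the curve can still change. Closest in spirit are Gebski et al. (2018), who derive minimum numbers at risk from the effect of one extra event. Rufibach et al. (2023) suggest a minimum that does not depend on the size of the trial. These proposals concern the reading of a given curve. Pan and Cai (2026) do use maturity to time the analysis, but their trigger depends on entry times only. We are not aware of a limit theorem for the first calendar time at which the observed curve reaches a level.

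We derive such theorems here. The main tool is a known result on record values, Ignatov's theorem (Goldie and Rogers, 1984; Yao, 1997). It applies because patients join every risk set in their order of entry.

Section 2 defines the monitoring rule. Section 3 states the two theorems, Section 4 evaluates their limit laws, and Section 5 discusses their use. Section 6 contains a discussion. The proofs are in the appendices.

## 2 Notation and specific aim

### Notation

We consider one arm with $n$ patients. Patient $i$ enters at calendar time $E_i\ge0$ and has survival time $T_i$, measured from entry. The $T_i$ are iid with continuous survival function $S$, where $S(0)=1$, and cumulative hazard $\Lambda=-\log S$. The entry times are distinct and independent of the survival times. Their ordered values are $E_{(1)}<\dots<E_{(n)}$. As in Jonker and Teerenstra (2023), censoring is administrative.

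At calendar time $L$, the event of patient $i$ is *observed* if $E_i+T_i\le L$. The number at risk and the Kaplan–Meier estimator at follow-up time $t$ are

$$Y_L(t)=\#\{i:E_i+t\le L,\ T_i\ge t\},\qquad \tilde S_L(t)=\prod_{i:\ T_i\le t,\ E_i+T_i\le L}\Big(1-\frac1{Y_L(T_i)}\Big).$$

Note that $Y_L(t)$ is nonincreasing in $t$ and nondecreasing in $L$. We fix a level $s\in(0,1)$ and a time $t^*$ with $0<S(t^*)<s$. The median corresponds to $s=1/2$.

### Specific aim

A monitoring rule has three parameters, which may depend on $n$:

- The curve is read only where at least $r\ge1$ patients are at risk.
- It is read only up to follow-up time $L-\delta$, where $\delta\ge0$.
- It is inspected at the multiples of $h$, called *looks*. If $h=0$, every moment is a look.

An observed event *counts* at $L$ if $Y_L(T_i)\ge r$ and $T_i\le L-\delta$. The lowest point of the readable part of the curve is

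$$Q(L)=\prod_{i\text{ counts at }L}\Big(1-\frac1{Y_L(T_i)}\Big).$$

The moment of the analysis and the reported quantile are

$$\tau_n=\min\{\text{looks }L:\ Q(L)\le s\},\qquad \hat m_n=\min\{t:\ \tilde S_{\tau_n}(t)\le s\}.$$

Both are infinite if no look qualifies, and always $\hat m_n\le\tau_n$. The aim is to find their asymptotic distributions. If the rule does what is intended, the true survival probability $S(\hat m_n)$ should be close to $s$.

## 3 Asymptotic results

The first theorem concerns close monitoring with a fixed minimum number at risk. Convergence in distribution is written $\leadsto$.

**Theorem 1: Close monitoring.** *Let $r$ be fixed. Suppose that for every fixed $k$, in probability,*

$$E_{(k)}\to0\qquad\text{and}\qquad\frac{h_n+\delta_n}{E_{(k+1)}-E_{(k)}}\to0.\tag{1}$$

*Then $\tau_n-\hat m_n\to0$ in probability, and $S(\tau_n)$ and $S(\hat m_n)$ converge in distribution to a variable $V_r$ with*

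$$\mathrm P(V_r\le v)=\frac{\psi(v/s)}{\psi(v_r/s)},\quad s<v\le v_r,\qquad\text{where}\quad\psi(x)=\min_{k\in\{1,2,\dots\}}\frac{x^k}{k}.\tag{2}$$

*Here $v_1=1$, and $v_r=\min\{1,\,sr/(r-1)\}$ for $r\ge2$. In particular, $V_r>s$ almost surely.*

The proof is in Appendix A. For $h_n=\delta_n=0$, condition (1) only asks that the first patients enter near time zero. It holds for iid entry times from any continuous distribution whose support contains 0, including accrual that starts slowly. The law (2) involves only $s$ and $r$. For the median with no safeguard it is

$$\mathrm P(V_1\le v)=\min_{k\ge1}\frac{(2v)^k}{2k},\qquad \tfrac12<v\le1.$$

The second theorem shows how much protection removes the error.

**Theorem 2: Monitoring with safeguards.** *Let the entry times be iid with continuous distribution function $G$, and let $G(u)/u\to g\in(0,\infty)$ as $u\downarrow0$. Let the hazard $\lambda$ be continuous on $[0,t^*]$, with $\lambda(m)>0$ at the point $m$ where $S(m)=s$. Define*

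$$\mu_n=ngs,\qquad\rho_n=\max\{r_n,\ \mu_n\delta_n\},\qquad\kappa_n=\rho_n+\mu_nh_n,\qquad\sigma_n^2=\frac{\lambda(m)\log n}{2\mu_n},$$

*and suppose that $\kappa_n=O(\sqrt n)$.*

*(i) $\hat m_n\to m$ in probability if and only if $\kappa_n\to\infty$.*

*(ii) If $\kappa_n\to\infty$, $\rho_n/\kappa_n\to\theta\in[0,1]$ and $\kappa_n\sigma_n\to\zeta\in[0,\infty)$, then*

$$\kappa_n\lambda(m)(m-\hat m_n)\leadsto W_\theta+\zeta Z.$$

*Here $Z$ is standard normal, and $W_\theta$ is independent of $Z$, takes values in $(0,1/\theta]$, and satisfies*

$$\mathrm P(W_\theta\le w)=\begin{cases}w\,e^{-(1-\theta)w/2},&0\le w\le1,\\[4pt] \exp\Big(-\dfrac{(1-\theta w)^2}{2(1-\theta)w}\Big),&1<w<1/\theta.\end{cases}\tag{3}$$

*(iii) $\lambda(m)(m-\hat m_n)/\sigma_n\leadsto\mathcal N(0,1)$ if and only if $\kappa_n\sigma_n\to\infty$, that is, if and only if $\kappa_n/\sqrt{n/\log n}\to\infty$.*

*The same statements hold with $\tau_n$ in place of $\hat m_n$.*

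The proof is in Appendix B. The number $\mu_n$ is the rate at which patients start to arrive in the risk set at $m$. Thus $\kappa_n$ adds the risk set that the rule demands to the growth of the risk set between two looks.

The two terms in (ii) have different sources. The normal term is the sampling error of the curve. Its variance contains a logarithm because $\int d\Lambda(t)/(S(t)G(m-t))$ diverges at $m$. The term $W_\theta$ comes from a single event in a risk set of order $\kappa_n$, and it always makes the analysis too early.

If the protection comes from $r$ or $\delta$, then $\theta=1$ and $W_\theta$ is uniform on $(0,1)$. If it comes only from spacing the looks, then $\theta=0$ and $\mathrm P(W_0>w)\sim1/(2w)$, so the limit law has infinite mean. For a safeguard used on its own, the thresholds in (iii) are $r_n\gg\sqrt{n/\log n}$, $\delta_n\gg(n\log n)^{-1/2}$ and $h_n\gg(n\log n)^{-1/2}$.

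## 4 Numerical values of the limit laws

The numbers in this section are evaluations of (2) and (3), not simulation results. The $\alpha$-quantile of $V_r$ is $s\max_k\{\alpha k\,\psi(v_r/s)\}^{1/k}$. For $s=1/2$ and $r\le2$, the median of $V_r$ is therefore $3^{1/3}/2=0.721$.

In Table 1, the first three columns after $r$ hold for every survival distribution. The last two assume exponential survival. The last one also assumes uniform accrual that lasts beyond $m$, and compares the number of events at $\tau_n$ with the number at calendar time $m$.

| $r$ | $v_r$ | median of $V_r$ | $\mathrm P(V_r>0.6)$ | median of $\hat m_n/m$ | median event ratio |
|---|---|---|---|---|---|
| 1 or 2 | 1.000 | 0.721 | 0.75 | 0.47 | 0.25 |
| 3 | 0.750 | 0.615 | 0.56 | 0.70 | 0.52 |
| 5 | 0.625 | 0.559 | 0.18 | 0.84 | 0.73 |
| 10 | 0.556 | 0.527 | 0 | 0.92 | 0.87 |
| 20 | 0.526 | 0.513 | 0 | 0.96 | 0.93 |

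*Table 1: Limits under close monitoring of the median ($s=1/2$).*

Without a safeguard, the analysis typically takes place with a quarter of the intended events and reports less than half of the true median.

The event $\{\tau_n\le t\}$ depends on $S$ only through its values on $[0,t]$. Theorem 1 therefore also covers curves that never reach the level. If true survival is 80% at the end of the trial, then with $r=1$ the median is reached at some moment with limiting probability $0.36$.

For $\theta=0$, $\frac12$ and $1$, the medians of $W_\theta$ are 0.71, 0.58 and 0.50. The 95% quantiles are 9.75, 1.45 and 0.95. The safeguards are thus comparable in a typical trial, but differ greatly in the upper tail.

## 5 In practice

A protocol that times an analysis by the observed curve should specify $r$, $\delta$ and $h$. From the initial accrual rate and a rough value of $\lambda(m)$ one computes $\kappa_n\sigma_n$. If this number is large, the early-stopping term is small compared with the sampling error. If it is not, Theorem 2(ii) describes the distortion.

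A minimum number at risk is the most dependable of the three safeguards. It needs no knowledge of the accrual rate, and the shift $W_1$ is bounded. A minimum that stays fixed as the trial grows limits the asymptotic error in survival probability to $s/(r-1)$, but does not remove it.

### An application

Take the design values that Jonker and Teerenstra (2023) use for the control arm of Keynote 204: 150 patients, uniform accrual over 12 months, and exponential survival with median 5.6 months. Suppose, hypothetically, that the analysis were held when this arm first reached its median. Then $\mu_n=6.25$ per month and $\sigma_n=0.22$, which corresponds to 1.8 months on the time scale.

With continuous monitoring and no safeguard, the law of Theorem 1 gives a typical reported median of 2.6 months. With monthly looks and $r=1$, we have $\kappa_n=7.25$, and the median of the shift $W_\theta/(\kappa_n\lambda(m))$ is 0.7 months. Adding the requirement $r=10$ reduces this to 0.3 months. These are first-order approximations, and for 150 patients they indicate orders of magnitude only.

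## 6 Summary and Discussion

Predicting maturity and waiting for it lead to different statistical problems. At an event-driven analysis, and a fixed distance from the end of follow-up, the Kaplan–Meier curve is asymptotically normal (Jonker and Teerenstra, 2023). Under close monitoring, the first moment at which the curve looks mature is decided by the first few patients enrolled, and a larger trial does not help. Theorem 1 gives the limit law of this moment. Theorem 2 gives the exact amount of protection that restores consistency, and the larger amount that restores normality.

The results apply to either arm of a randomized trial. Under simple randomization they also apply to the pooled, blinded curve, with $S$ the mixture of the two survival functions.

We have not treated loss to follow-up or tied entry times, and we have not assessed finite-sample accuracy by simulation. When $\kappa_n$ is bounded but (1) fails, we prove inconsistency without identifying the limit. The theorems concern the timing and the reported quantile. They make no claim about the level of a test carried out at $\tau_n$.

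## Appendices: derivation of the asymptotic distributions

### Notation

Put $\phi(y)=-\log(1-1/y)$, so that $1/y\le\phi(y)\le1/(y-1)$. For $t<0$, set $\Lambda(t)=0$ and $\tilde S_L(t)=1$. We use two published results.

**Ignatov's theorem** (Goldie and Rogers, 1984; Yao, 1997). Let $T_1,T_2,\dots$ be iid with continuous survival function $S$, and let $K_i=\#\{j\le i:T_j\ge T_i\}$. The sets $\{T_i:K_i=k\}$, $k=1,2,\dots$, are independent Poisson processes, each with mean function $\Lambda$.

**Maximal inequality** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For iid $X_i$ and a suitably measurable VC-subgraph class $\mathcal F$ with envelope $F$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le n}\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|\le C\big(n\,\mathbb EF(X_1)^2\big)^{1/2},\tag{4}$$

where $C$ depends only on the VC index. We apply this to indicators of quadrants, and to families that are pointwise monotone in a real parameter, whose subgraphs are nested.

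### Appendix A: Proof of Theorem 1

Label the patients in order of entry. By independence, we may take their survival times to be the first $n$ terms of one infinite iid sequence, independent of all entry times. The risk set at $T_i$ is an initial segment of the patients $j$ with $T_j\ge T_i$, and patient $i$ is the $K_i$-th of these. Hence, for every $i\ge1$,

$$\text{event }i\text{ is observed at }L\iff K_i\le Y_L(T_i).\tag{5}$$

**Lemma 1.** *Let $\varepsilon_R$ be the supremum of $|\log\tilde S_L(t)+\Lambda(t)|$ over all $n$, all increasing sequences of entry times, all $L$, and all $t\le t^*$ with $Y_L(t)\ge R$. Then $\varepsilon_R\to0$ almost surely as $R\to\infty$.*

**Proof.** For an interval $I\subset[0,t^*]$, let $N_j(I)=\#\{i:T_i\in I,\ K_i\le j\}$, and put $\eta_j=\sup_I|N_j(I)/j-\Lambda(I)|$. By Ignatov's theorem, $N_j$ is a Poisson process with mean $j\Lambda$. Doob's inequality gives $\mathbb E\eta_j\le4(\Lambda(t^*)/j)^{1/2}$. With $j_l=l^3$, it follows that $H_p=\sum_{l\ge p}\eta_{j_l}\to0$ almost surely.

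Suppose that $Y_L(t)\ge j_p$ with $p\ge2$. Split $[0,t]$ into the intervals $I_l$, $l\ge p$, on which $j_l\le Y_L<j_{l+1}$. By (5), the contribution of $I_l$ to $-\log\tilde S_L(t)$ lies between $N_{j_l}(I_l)/j_{l+1}$ and $N_{j_{l+1}}(I_l)/(j_l-1)$. Put $\gamma_p=\sup_{l\ge p}j_{l+1}/(j_l-1)$. Summing over $l$ gives

$$\gamma_p^{-1}(\Lambda(t)-H_p)\le-\log\tilde S_L(t)\le\gamma_p(\Lambda(t)+H_p).$$

Since $\gamma_p\to1$, the lemma follows. ∎

**The limit variable.** Put $\pi_k=1-1/\max(k,r)$ and

$$\tau^*=\inf\{T_i:\ S(T_i)\,\pi_{K_i}\le s\}.$$

For $s<w\le1$, the number of $k$ with $w\pi_k\le s$ is 0 if $w>v_r$, and $\lfloor w/(w-s)\rfloor$ otherwise. Let $S(t)=v\in(s,v_r]$. Ignatov's theorem gives

$$\mathrm P(\tau^*>t)=\exp\Big(-\int_v^{v_r}\Big\lfloor\frac w{w-s}\Big\rfloor\frac{dw}w\Big).$$

Comparing consecutive terms shows that the minimum defining $\psi(x)$ is attained at $k=\lfloor x/(x-1)\rfloor$. This integer is therefore the derivative of $\log\psi$ with respect to $\log x$, except at isolated points. So the probability equals $\psi(v/s)/\psi(v_r/s)$. Also $\psi(x)\to0$ as $x\downarrow1$.

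Consequently $S(\tau^*)$ has the law (2). Almost surely $S(\tau^*)>s$, and the infimum is attained by one patient. For this patient the defining inequality is strict, because each $S(T_i)$ is uniformly distributed.

It remains to show that $\tau_n$ and $\hat m_n$ converge to $\tau^*$ in probability. Passing to subsequences, we may assume that (1) holds almost surely for all $k$, and argue for a fixed outcome. For $R\ge\max(r,2)$, let $\beta_n$ be $\delta_n$ plus the entry time of the $R$-th patient with $T_j\ge t^*$. Then $0<\beta_n\to0$, and

$$Y_L(t)\ge R\quad\text{whenever }0\le t\le\min(t^*,L-\beta_n).\tag{6}$$

All observed events in this range count.

**Upper bound.** Let patient $i$ attain $\tau^*$, and put $k=\max(K_i,r)$. Let $j\ge i$ be the $k$-th patient whose survival time is at least $T_i$. Let $L_n$ be the first look at or after $T_i+\max(E_{(j)},\delta_n)$, so that $L_n\to\tau^*$. If

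$$h_n+\delta_n<E_{(j+1)}-E_{(j)},\tag{7}$$

then $Y_{L_n}(T_i)=k$ and event $i$ counts at $L_n$. By (6) and Lemma 1,

$$Q(L_n)\le\tilde S_{L_n}(\tau^*-\beta_n)(1-1/k)\le e^{\varepsilon_R}S(\tau^*-\beta_n)(1-1/k).$$

This is less than $s$ if first $R$ and then $n$ is large. Since (7) holds eventually, $\limsup\tau_n\le\tau^*$.

**Lower bound.** Fix $t_0<\tau^*$, and let $\gamma$ be the infimum of $S(t_0)$ and the numbers $S(T_i)\pi_{K_i}$ with $T_i\le t_0$. Each of these exceeds $s$. Those with $K_i\ge k$ are at least $S(t_0)(1-1/k)$, and only finitely many have $K_i<k$. Taking $k$ large shows that $\gamma>s$. Choose $R$ with $e^{-\varepsilon_R}\gamma>s$.

Let $L\le t_0$, and call an observed event *late* if $Y_L(T_i)<R$. By (5) and (6), a late event has $K_i<R$ and $L-\beta_n<T_i\le L$. Only finitely many points have $K_i<R$ and $T_i\le t_0$, and their times are distinct. So for large $n$, no $L\le t_0$ has more than one late event.

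If no late event counts, Lemma 1 gives $Q(L)\ge e^{-\varepsilon_R}S(t_0)$. If the late event $i$ counts, its factor is at least $\pi_{K_i}$. All other observed events precede it in follow-up time, so $Q(L)\ge e^{-\varepsilon_R}S(T_i)\pi_{K_i}$. In both cases $Q(L)>s$. Hence $\tau_n\to\tau^*$.

Finally, $\tilde S_{\tau_n}(\tau_n-\beta_n)\ge e^{-\varepsilon_R}S(\tau_n)>s$ for large $R$ and $n$. Thus $\tau_n-\beta_n\le\hat m_n\le\tau_n$. ∎

### Appendix B: Proof of Theorem 2

We now label the patients so that the pairs $(E_i,T_i)$ are iid. The ranks $K_i$ still refer to the order of entry, so the points $(T_i,K_i)$ form a subset of the Poisson processes in Ignatov's theorem. The index $n$ is often suppressed, and $c,C$ denote positive constants. On $[0,t^*]$, the density of $T_i$ is bounded, $S$ is bounded away from zero, and $cu\le G(u)\le Cu$.

Until the last step, assume that $\kappa\to\infty$. Put

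$$a=\sigma+1/\kappa,\qquad A=\log\log n,\qquad d=A\kappa/n.$$

Since $\kappa=O(\sqrt n)$,

$$Ad=o(a),\qquad h+\delta=o(d),\qquad nda\ge A,\qquad1\le\kappa a\le C\sqrt{\log n},\qquad na^2\to\infty.\tag{8}$$

We split the curve at follow-up time $L-d$. Lemmas 2–4 treat the part before this time, and Lemma 5 treats the part after it.

**Lemma 2.** *Let $y_L(t)=nS(t)G(L-t)$ and $\omega(u)=\min\{(nu)^{-1/4},\,n^{-1/2}u^{-3/4}\}$. There are variables $\Xi_n=O_P(1)$ such that*

$$|Y_L(t)/y_L(t)-1|\le\Xi_n\,\omega(L-t)\qquad\text{for }0\le t\le L-1/n,\ L\le t^*.$$

**Proof.** The variable $Y_L(t)$ counts the pairs in $[0,L-t]\times[t,\infty)$. On the range $2^j\le n(L-t)\le2^{j+1}$, inequality (4) with envelope $1\{E\le2^{j+1}/n\}$ gives $\mathbb E\sup|Y_L-y_L|\le C2^{j/2}$. After division by $y_L\omega$, the bound becomes $C\min(2^j,n2^{-j})^{-1/4}$. The sum over $0\le j\le\log_2(nt^*)$ is bounded. ∎

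For a deterministic sequence $b\in[d,a]$ and a continuous nonincreasing function $w$ on $[b,t^*]$ with $0\le w(u)\le C/u$, define

$$X_w(L)=\frac1n\sum_i1\{T_i+\max(E_i,b)\le L\}\frac{w(L-T_i)}{S(T_i)},\qquad\bar X_w=X_w-\mathbb EX_w.$$

Its mean is $\mathbb EX_w(L)=\int_0^{(L-b)_+}w(L-t)G(L-t)\,d\Lambda(t)$.

**Lemma 3.** *Uniformly in $L\in[0,t^*]$, $\ \bar X_w(L)-\bar X_w(m)=o_P(a+|L-m|)$.*

**Proof.** Let $x\ge a$ and $[L_1,L_2]=[m-x,m+x]\cap[0,t^*]$. Write $u_0=\max(E,b)$. Apart from the bounded factor $1/S(T)$, a summand equals

$$1\{T+u_0\le L\}\,w(u_0)-1\{T+u_0\le L\}\big(w(u_0)-w(L-T)\big).$$

Both terms are nondecreasing in $L$. Their increments over $[L_1,L_2]$ are at most $F_1+F_2$, where

$$F_1=1\{L_1<T+u_0\le L_2\}\,w(u_0),\qquad F_2=1\{T+u_0\le L_1\}\big(w(L_1-T)-w(L_2-T)\big).$$

We have $\mathbb EF_1^2\le Cx\,\mathbb Eu_0^{-2}\le Cx/b$. If $L_1<b$, then $F_2=0$. Otherwise, because $Gw\le C$,

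$$\mathbb EF_2^2\le C\int_b^{L_1}\big(w(u)-w(u+L_2-L_1)\big)\,du\le Cx\,w(b)\le Cx/b.$$

By (4), $\mathbb E\sup_{L_1\le L\le L_2}|\bar X_w(L)-\bar X_w(m)|\le C(x/(nb))^{1/2}$. Divide by $x$ and sum over $x=2^ja$, $j\ge0$. The result is at most $C(nba)^{-1/2}\le CA^{-1/2}$, which tends to zero. ∎

Write $B_b$ for $X_w$ with $w=1/G$, so that $\mathbb EB_b(L)=\Lambda(L-b)$. Define $Z_n=\bar B_d(m)/\sigma$. Then

$$n\operatorname{var}B_d(m)=\int_0^{m-d}\frac{d\Lambda(t)}{S(t)G(m-t)}-\Lambda(m-d)^2\sim\frac{\lambda(m)}{gs}\log\frac1d.$$

Hence $Z_n=O_P(1)$. If $\kappa\sigma$ is bounded away from zero, then $\log(1/d)\sim\frac12\log n$, so $\operatorname{var}Z_n\to1$. In that case the centred summands of $Z_n$ are bounded by $C/(A\kappa\sigma)\to0$, and therefore $Z_n\leadsto\mathcal N(0,1)$.

**Lemma 4.** *For each sequence $b\in[d,a]$, uniformly in $L\in[0,t^*]$,*

$$-\log\tilde S_L(L-b)=\Lambda(L-b)+\sigma Z_n+o_P(a+|L-m|).$$

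**Proof.** We have $\omega(d)\to0$, and $1/y_L(t)\le C\omega(L-t)$ for $L-t\ge d$. So by Lemma 2, with probability tending to one,

$$|y_L(t)\,\phi(Y_L(t))-1|\le C(1+\Xi_n)\,\omega(L-t)\qquad\text{whenever }L-t\ge d.$$

Summing over the observed events gives

$$|-\log\tilde S_L(L-b)-B_b(L)|\le C(1+\Xi_n)X_{\omega/G}(L).$$

The nonnegative process $X_{\omega/G}$ has mean at most $C\int_0^{t^*}\omega\le Cn^{-1/2}=o(a)$. By Markov's inequality at $L=m$ and Lemma 3, it is $o_P(a+|L-m|)$ uniformly.

Lemma 3 also gives $B_b(L)=\Lambda(L-b)+\bar B_b(m)+o_P(a+|L-m|)$. Finally, $b/d\le na^2$, so

$$\operatorname{var}\big(B_d(m)-B_b(m)\big)\le\frac Cn\log\frac bd\le\frac Cn\log(na^2)=o(a^2).$$

Thus $\bar B_b(m)=\sigma Z_n+o_P(a)$. ∎

Let $J(L)$ be the sum of $\phi(Y_L(T_i))$ over the events that count at $L$ and have $T_i>L-d$. By Lemma 2 and (8), with probability tending to one, all observed events with $T_i\le L-d$ count, for every $L\le t^*$. Lemma 4 with $b=d$ then gives, uniformly on $[0,t^*]$,

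$$-\log Q(L)=\Lambda(L)+\sigma Z_n+J(L)+o_P(a+|L-m|).\tag{9}$$

**Lemma 5.** *There are events $\Omega_n$ with $\mathrm P(\Omega_n)\to1$ such that, for each $\epsilon>0$, all large $n$ and all $x\in[a,2t^*]$,*

$$\mathrm P\big(\Omega_n,\ J(L)>\epsilon x\text{ at some look }L\le t^*\text{ with }|L-m|\le x\big)\le C_\epsilon(\kappa x)^{-1/3}.$$

**Proof.** Let $\Omega_n$ be the event that

- at most $R=2gA\kappa$ patients enter by time $d$, and
- $Y_L(t)\ge c_1\kappa$ whenever $0\le t\le L-\kappa/(2\mu)$ and $L\le t^*$.

For a small constant $c_1\le1/2$, its probability tends to one, by the law of large numbers and Lemma 2. Put $q=\kappa(\kappa x)^{-2/3}$, so that $q\ge2$ for large $n$. We may assume $q\le c_1\kappa$, since otherwise the bound is trivial for large $C_\epsilon$.

*Risk sets smaller than $q$.* If $\rho\ge\kappa/2$, then on $\Omega_n$ every event that counts has $Y_L(T_i)\ge c_1\kappa\ge q$. If $\rho<\kappa/2$, then $h\ge\kappa/(2\mu)$, and there are at most $Cxn/\kappa$ looks to consider. At a fixed $L$, the counting process of observed events has compensator $\int Y_L\,d\Lambda$ in follow-up time. The expected number of observed events with $Y_L(T_i)<q$ is therefore

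$$\mathbb E\int_0^LY_L1\{Y_L<q\}\,d\Lambda\le Cq\int_0^L\mathrm P(Y_L(t)<q)\,dt\le Cq^2/n.$$

Here we used the binomial bound $\mathrm P(Y_L(t)<q)\le e^{-y_L(t)/8}$ for $y_L(t)\ge2q$. So the probability that such an event occurs at one of the looks is at most $Cxq^2/\kappa=C(\kappa x)^{-1/3}$.

*Risk sets of size at least $q$.* On $\Omega_n$, an event of this kind in $J(L)$ has $K_i\le Y_L(T_i)\le R$ and contributes at most $2/\max(K_i,q)$. Choose at most $Cx/d$ intervals $I\subset[0,t^*]$ of length at most $2d$, such that each relevant $(L-d,L]\cap[0,t^*]$ lies in one of them. Over the infinite sequence of Appendix A, define

$$\Sigma(I)=\sum_{i:\ T_i\in I,\ K_i\le R}\frac1{\max(K_i,q)}.$$

Ignatov's theorem gives $\operatorname{var}\Sigma(I)\le Cd/q$ and $\mathbb E\Sigma(I)\le Cd(1+\log(R/q))$. By (8), $\log(R/q)\le CA+x/a$, so the mean is $o(x)$ uniformly in $x$. By Chebyshev's inequality, the probability that some $2\Sigma(I)$ exceeds $\epsilon x$ is at most

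$$C\,\frac xd\cdot\frac{d}{q\epsilon^2x^2}=C\epsilon^{-2}(\kappa x)^{-1/3}.\qquad∎$$

**Localization.** On $[0,m]$ we have $\Lambda(m)-\Lambda(L)\ge c(m-L)$. Let $M$ be large. By (9), outside an event of small probability, the following holds for all $x=2^jMa$, $j\ge1$: a look with $x/2\le m-L\le x$ can have $Q(L)\le s$ only if $J(L)>cx/4$. By Lemma 5, these possibilities have total probability at most $CM^{-1/3}+o(1)$. Hence $\tau_n\ge m-O_P(a)$.

Put $\ell_n=m-\sigma Z_n/\lambda(m)$. Uniformly on $|L-m|\le Ma$, (9) becomes

$$-\log Q(L)-\Lambda(m)=\lambda(m)(L-\ell_n)+J(L)+o_P(a).\tag{10}$$

Since $J\ge0$ and $h=o(a)$, it follows that $\tau_n\le\ell_n+o_P(a)$. Thus $\tau_n-m=O_P(a)$.

Now apply Lemma 4 with $b=\epsilon a$, where $0<\epsilon<1$. With probability tending to one,

$$-\log\tilde S_{\tau_n}(\tau_n-\epsilon a)=\Lambda(m)+\lambda(m)(\tau_n-\ell_n-\epsilon a)+o_P(a)<\Lambda(m).$$

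Therefore $\hat m_n=\tau_n+o_P(a)$. This proves sufficiency in (i), and it is enough to study $\tau_n$ in what follows.

**The normal limit.** Suppose that $\kappa\sigma\to\infty$, so that $a\sim\sigma$ and $\kappa a\to\infty$. By Lemma 5, $J=o_P(a)$ uniformly over the looks with $|L-m|\le Ma$. Then (10) gives $\tau_n=\ell_n+o_P(\sigma)$. This proves sufficiency in (iii).

**The limit in (ii).** Now $a$ is of order $1/\kappa$, and $\kappa^2/n=O(1/\log n)$. Write

$$\xi(L)=\kappa\lambda(m)(m-L),\qquad\xi_i=\xi(T_i),\qquad z_n=\kappa\sigma Z_n.$$

Let $u_i=\max(E_i,\rho/\mu)$, let $L_i$ be the first look at or after $T_i+u_i$, and put

$$\chi_i=\frac\mu\kappa(L_i-T_i)=\max\Big(\frac{\mu E_i}\kappa,\frac\rho\kappa\Big)+\Big(1-\frac\rho\kappa\Big)U_i.$$

Here $U_i=(L_i-T_i-u_i)/h$, or $U_i=0$ if $h=0$.

*Step 1: a Poisson limit.* For fixed $e>0$, $n\mathrm P(\mu E_i/\kappa\le e)\sim\kappa e/s$. The density of $\xi_i$ is asymptotic to $s/\kappa$, uniformly on compact sets. If $h>0$, then given $E_i$ the variable $U_i$ is a sawtooth function of $\xi_i$ with period $\kappa\lambda(m)h\to0$, and is therefore asymptotically uniform.

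Consequently $n$ times the law of $(\xi_i,\chi_i)$ converges vaguely on $\mathbb R\times[0,\infty)$ to $d\xi\,\nu(d\chi)$. The measure $\nu$ is the image of Lebesgue measure on $[0,\infty)\times[0,1]$ under $(e,u)\mapsto\max(e,\theta)+(1-\theta)u$. Explicitly,

$$\nu[0,\chi]=\begin{cases}0,&\chi<\theta,\\ (\chi^2-\theta^2)/(2(1-\theta)),&\theta\le\chi<1,\\ \chi-(1-\theta)/2,&\chi\ge1.\end{cases}\tag{11}$$

The points $(\xi_i,\chi_i)$ thus converge to a Poisson process with this intensity.

Jointly, $z_n\leadsto\zeta Z$ with $Z$ independent of the process. This is clear for $\zeta=0$. For $\zeta>0$, write $Z_n=\sum_iD_i$, where the $D_i$ are iid, centred and uniformly $o(1)$. For continuous $\varphi\ge0$ with compact support,

$$n\big(\mathbb Ee^{\mathrm i\alpha D_1-\varphi(\xi_1,\chi_1)}-1\big)\to-\frac{\alpha^2}2-\iint(1-e^{-\varphi})\,d\xi\,d\nu.$$

Raising the expectation to the power $n$ gives the joint limit.

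*Step 2: the term $J$.* Restrict attention to $|L-m|\le M/\kappa$. By localization, this window contains $\tau_n$ with probability close to one when $M$ is large. Fix a further constant $M'$. The following hold with probability tending to one.

(a) At most one event contributes to each $J(L)$. Indeed, two contributors would both have entered by time $d$, and would have survival times within $d$ of each other and within $2M/\kappa$ of $m$. The expected number of such pairs is $O(n^2d^3/\kappa)=O(A^3/\log n)$. Moreover, a contributor has $\xi_i=\xi(L)+o(1)$, because $\kappa d\to0$.

(b) A patient with $E_i>M'\kappa/n$ contributes at most $C/M'$ to $\kappa J(L)$, by Lemma 2.

(c) There are $O_P(1)$ patients with $E_i\le M'\kappa/n$ and $|T_i-m|\le2M/\kappa$. For each of them, the largest contribution to $\kappa J$ at any look is $1/\chi_i+o_P(1)$.

The count in (c) follows by taking expectations. For the contributions, Lemma 2 and monotonicity give

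$$Y_{t+u}(t)=\mu u+o_P(\kappa),$$

uniformly for $|t-m|\le2M/\kappa$ and $0\le u\le C\kappa/n$, for any fixed $C$. So event $i$ starts to count at time $T_i+u_i+o_P(\kappa/n)$. If $\theta=1$, then $h=o(\kappa/n)$, and the first look at which it counts is $L_i+o_P(\kappa/n)$. If $\theta<1$, then $h$ is of order $\kappa/n$, and this look equals $L_i$ with probability tending to one, since $U_i$ is asymptotically uniform.

At this look the risk set has size $\kappa(\chi_i+o_P(1))$, and $L-T_i<d$ because $A\to\infty$. Afterwards the risk set can only grow. Since $\nu\{0\}=0$, the $\chi_i$ concerned are bounded away from zero in probability. This proves (c).

*Step 3: the first qualifying look.* By (10), a look in the window has $Q(L)\le s$ if and only if

$$\kappa J(L)\ge\xi(L)-z_n+o_P(1),$$

with a remainder that is uniform in $L$. Fix $\epsilon>0$. Take $M'$ so large that the bound in (b) is below $\epsilon/2$ and that $\chi_i\le2/\epsilon$ implies $E_i\le M'\kappa/n$. By (a) and (b), a look with $\xi(L)-z_n>\epsilon$ can qualify only through a patient in (c). Such a patient produces a qualifying look exactly when $\xi_i-z_n\le1/\chi_i+o_P(1)$.

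In the limit, shift the first coordinates by $-\zeta Z$. By translation invariance, the shifted process is again Poisson with intensity $d\xi\,\nu(d\chi)$, and it is independent of $Z$. Almost surely none of its points lies on the curve $\xi=1/\chi$ or on the line $\xi=\epsilon$. Let $W$ be the largest first coordinate among its points with $\xi\le1/\chi$. Then, for $w>0$,

$$\mathrm P(W\le w)=\exp\Big(-\int_w^\infty\nu[0,1/\xi]\,d\xi\Big).$$

Inserting (11) gives (3). In particular, $0<W<\infty$ almost surely.

The continuous mapping theorem, followed by $M\to\infty$, yields

$$\big(\max\{\xi(\tau_n)-z_n,\epsilon\},\ z_n\big)\leadsto\big(\max\{W,\epsilon\},\ \zeta Z\big).$$

Since $W>0$ and $\epsilon$ is arbitrary, $\xi(\tau_n)\leadsto W+\zeta Z$. This proves (ii).

**Necessity in (i) and (iii).** Suppose that $\kappa_n$ is bounded along a subsequence. Along a further subsequence, $r_n$ is constant and $h_n+\delta_n\le C/n$. Return to the labelling of Appendix A and condition on the survival times. This fixes $\tau^*$ and the index $j$ in (7).

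The scaled spacing $n(E_{(j+1)}-E_{(j)})$ converges in distribution to an exponential variable with rate $g$. So (7) has limiting probability at least $e^{-gC}$. The upper bound in Appendix A used only (7), together with $h_n+\delta_n\to0$ and $E_{(k)}\to0$ for fixed $k$. By Fatou's lemma, for small $\epsilon>0$,

$$\liminf\mathrm P(\hat m_n\le\tau_n\le m-\epsilon)\ge e^{-gC}\,\mathrm P(\tau^*\le m-2\epsilon)>0.$$

This proves necessity in (i).

Finally, suppose that the normal limit in (iii) holds but $\kappa_n\sigma_n$ does not tend to infinity. By (i), $\kappa_n\to\infty$, so the conditions of (ii) hold along a subsequence. Then $W_\theta+\zeta Z$ and $\zeta Z$ would have the same distribution. This is impossible, because $W_\theta>0$. ∎
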